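# Granulometric smoothing without a gradient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walther's theorem on granulometric smoothing bounds the Hausdorff error of estimated level sets and minimum volume sets uniformly over a band of levels, provided the gradient of the density stays away from zero on the band. We determine what holds when this hypothesis is dropped. We assume that the density is bounded on $\mathbf R^d$, $d\ge2$, exceeds the band somewhere, and near the band has bounded level sets and Hölder smoothness of known order $p\ge1$. Put $\varepsilon_n=(\log n/n)^{p/(2p+d)}$. For fixed $\eta$ and large $n$, a union of balls estimates both kinds of sets, uniformly outside a set of levels of measure $\eta$, with error of order $(\varepsilon_n/\eta)^{1/d}$ if $p<d$, $\varepsilon_n\exp(K\eta^{-1/d})$ if $p=d$, and $\varepsilon_n\eta^{-(p-1)/(p-d)}$ if $p>d$. Under the gradient condition no level is excluded and the error is $O(\varepsilon_n)$. Over Hölder classes of sufficiently large radius and for small $\eta$, the three bounds are optimal up to the constants. For level sets in these classes we also find, with the exact logarithmic factors, the minimax measure of the levels at which the error exceeds a given small tolerance, and the minimax Hausdorff risk (truncated at one) integrated over levels.

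*Key words and phrases.* Granulometry, level sets, minimum volume sets, Hausdorff distance, minimax rates, near-critical values.

## 1. Introduction

The level sets $L(\lambda)=\{x: f(x)\ge\lambda\}$ of a density $f$ on $\mathbf R^d$ are usually examined over a whole range of levels, in order to see components appear and merge. These events occur at critical points of $f$. The available rates in Hausdorff distance, however, assume that $f$ crosses the levels of interest at a controlled speed.

Walther (1997) introduced granulometric smoothing, which estimates $L(\lambda)$ by a union of balls of radius $r_n$. Suppose that on a neighborhood of the band $\{l\le f\le u\}$ the density is $p$ times continuously differentiable, its gradient is Lipschitz, and
$$|\operatorname{grad}f|\ge m>0. \tag{1}$$
His main result, Theorem 3 of that paper, bounds the Hausdorff error almost surely and uniformly in $\lambda\in[l,u]$ by a multiple of
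$$\max\Big\{\Big(\frac{\log n}{n}\Big)^{2/(d+1)}r_n^{-(d-1)/(d+1)},\ \varepsilon_n\Big\},\qquad \varepsilon_n:=\Big(\frac{\log n}{n}\Big)^{p/(2p+d)}. \tag{2}$$
The same bound holds for minimum volume sets. Rodríguez-Casal and Saavedra-Nieves (2022) select the radius of a related estimator from the data and remove the factor involving $r_n$, again under (1). Bolón, Casais and Rodríguez-Casal (2024) extend the method to manifolds. They assume rolling conditions and that $\lambda\mapsto L(\lambda)$ is Lipschitz.

A second line of work fixes one level and requires $|f-\lambda|$ to grow at least like a power of the distance to $\partial L(\lambda)$. Tsybakov (1997) finds the minimax rates for star-shaped sets. Singh, Scott and Nowak (2009) adapt to the power and allow general shapes that are nowhere too thin.

Our aim is to find the rates that follow from smoothness alone. Some levels must then be given up, because $L(\lambda)$ jumps when $\lambda$ passes the height of a strict local maximum. The question is how many levels must be given up to reach a prescribed accuracy. For $d\ge2$ and the Hölder classes of Assumption H below, we answer it up to constant factors. The answer changes at $p=d$, the threshold in Sard's theorem. For $p\ge d$ the rate $\varepsilon_n$ holds outside a set of levels of arbitrarily small measure, uniformly over the class, and we find how the constant grows as this measure decreases. For $p<d$ consistent estimation outside such a set is still possible, but the best rate is $\varepsilon_n^{1/d}$.

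Section 2 identifies the unstable levels and bounds their measure. Section 3 defines the estimator and states the main theorem, which contains the bound (2), without its first term, as the case with no unstable levels. Matching lower bounds follow, for classes of sufficiently large radius. Section 4 compares the results with earlier ones, and Section 5 contains the proofs.

For plug-in estimators in Hausdorff distance see Molchanov (1998), Cuevas, González-Manteiga and Rodríguez-Casal (2006) and Chen, Genovese and Wasserman (2017). For losses based on volume, under margin conditions, see Polonik (1995), Rigollet and Vert (2009) and Ohn (2026).

## 2. The geometric approach

Throughout, $d\ge2$, $p\ge1$ and $k=\lceil p\rceil-1$. We write $B_r(x)$ for a closed ball, $B=B_1(0)$, $\oplus$ for Minkowski addition and $d_H$ for Hausdorff distance. The distance between the empty set and a nonempty set is $\infty$, and $d_H(\varnothing,\varnothing)=0$. Cubes have sides parallel to the axes. The Hölder norm $\|g\|_p$ of $g:\mathbf R^d\to\mathbf R$ is the least $R$ such that
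$$|D^ig(x)|\le R\quad(0\le i\le k),\qquad |D^kg(x)-D^kg(y)|\le R|x-y|^{p-k}$$
for all $x,y$, with Euclidean norms on tensors.

Call $x$ an *$(\varepsilon,\delta)$-summit of $g$ at level $\lambda$* if
$$g(x)\ge\lambda-\varepsilon\qquad\text{and}\qquad g\le\lambda+\varepsilon\ \text{ on }B_\delta(x).$$
Near such a point, a perturbation of $g$ of order $\varepsilon$ can move the level set by $\delta$. Let $E(g,A;\varepsilon,\delta)$ be the set of levels at which $g$ has an $(\varepsilon,\delta)$-summit in $A$. It is compact if $g$ is continuous and $A$ is compact.

Put $S(t)=1$ for $t\ge1$, and for $0<t<1$ put
$$S(t)=\begin{cases}1,&p<d,\\ (\log(e/t))^{-d},&p=d,\\ t^{(p-d)/(p-1)},&p>d.\end{cases}$$
All our rates derive from the function
$$\Phi(\varepsilon,\delta)=\min\{\varepsilon\delta^{-d},\ S(\varepsilon/\delta)\}.$$

**THEOREM 1.** *Let $R\ge1$, $\|g\|_p\le R$ and $0<\varepsilon,\delta\le1$. Then, with $K=K(d,p,R)$,*
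$$\operatorname{Leb}E(g,[-R,R]^d;\varepsilon,\delta)\le K\,\Phi(\varepsilon,\delta).$$

The first term of $\Phi$ comes from a covering argument that uses only continuity. The second reflects the fact that the level of a summit is close to a value taken by $g$ where its gradient is small. For $p>d$ such near-critical values are controlled by the quantitative Sard theorem of Yomdin (1983). For $p<d$ even the critical values can fill an interval, as Whitney (1935) discovered.

At $p=d$ Yomdin's estimate gives no decay, although the critical values are a null set by Bates (1993). For related work at this smoothness see Bourgain, Korobkov and Kristensen (2015) and the preprint *Sets of critical values and a conjecture of Yomdin*. The quantitative form of Bates's theorem that we need is proved as Proposition 1. This case includes densities in the plane with Lipschitz gradient.

## 3. Estimating level sets and minimum volume sets

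Let $X_1,\dots,X_n$ be i.i.d. with density $f$, distribution $F$ and empirical measure $F_n$. For $0<\gamma\le1$ put
$$G(\lambda)=F(L(\lambda)),\qquad\lambda(\gamma)=\sup\{\lambda:G(\lambda)\ge\gamma\},\qquad C(\gamma)=L(\lambda(\gamma)).$$
If $\lambda(\gamma)>0$, then $C(\gamma)$ has minimum volume for its probability content, and this content is $\gamma$ unless $F\{f=\lambda(\gamma)\}>0$.

Fix $0<a<l\le u$ and $R\ge1$. Set $\delta_0=\min(a,1)$ and $W=\overline{L(l-a)}\setminus\operatorname{int}L(u+a)$.

**ASSUMPTION H.** (i) $f\le R$, $L(u+a)\ne\varnothing$ and $L(l-a)\subset[-R,R]^d$.

(ii) On $W\oplus aB$, $f$ coincides with a function $g$ such that $\|g\|_p\le R$.

Let $\mathscr F$ be the class of these densities. Every density with $u<\sup f<\infty$ that satisfies the smoothness part A(i) of Walther's assumption belongs to $\mathscr F$ for some $a$ and $R$. Indeed, take $a$ small and multiply $f$ by a smooth cutoff to obtain $g$. The exterior of a large ball is connected and misses $W$, so by integrability it misses $L(l-a)$.

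### 3.1. Upper bounds

Choose $\ell\in[1,\log n]$, put $\sigma=(\ell/n)^{1/(2p+d)}$, and partition $\mathbf R^d$ into half-open cubes of side $\sigma$, called cells. For a cell $Q$ let $(\phi_{Q,\nu})_\nu$ be an orthonormal basis in $L^2(Q)$ of the polynomials of degree at most $k$, extended by zero. For $x\in Q$ let
$$\tilde f_n(x)=\frac1n\sum_{i,\nu}\phi_{Q,\nu}(X_i)\phi_{Q,\nu}(x),\qquad \bar f_n(x)=\frac{F_n(Q)}{\sigma^d}.$$
The pilot estimate $\hat f_n(x)$ is the point of $[\bar f_n(x)-1/\log n,\ \bar f_n(x)+1/\log n]$ nearest to $\tilde f_n(x)$. This restriction is needed because $f$ may be rough away from $W$.

Following the suggestion in Remark 3 of Walther (1997), we evaluate the pilot at auxiliary points, here the lattice $\Lambda=\sigma^p(2\sqrt d)^{-1}\mathbf Z^d$. For $\lambda>0$ let $\Lambda^+(\lambda)=\{z\in\Lambda:\hat f_n(z)\ge\lambda\}$ and $\Lambda^-(\lambda)=\Lambda\setminus\Lambda^+(\lambda)$. Define
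$$L_n(\lambda)=\bigcup_{z\in\Lambda^+(\lambda)}B_{d(z,\Lambda^-(\lambda))}(z),\qquad C_n(\gamma)=L_n(\lambda_n(\gamma)).$$
Here $\lambda_n(\gamma)$ is the $\lceil n\gamma\rceil$th largest of the values $\hat f_n(X_i)$, as in Hyndman (1996), and $L_n(\lambda)=\mathbf R^d$ for $\lambda\le0$.

Up to closure, $L_n(\lambda)$ is the union over all radii of Walther's empirical granulometry computed on $\Lambda$. It is stored as a finite list of centers and radii, and no rolling radius has to be chosen.

Write $E_f(\varepsilon,\delta)=[l,u]\cap E(f,\mathbf R^d;\varepsilon,\delta)$. This set is not random. The following is our main theorem.

**THEOREM 2.** *Let $\ell=\log n$. There are constants $M,K,n_0$, depending only on $d,p,l,u,a,R$, with the following property. For $n\ge n_0$ and $f\in\mathscr F$, with probability at least $1-n^{-2}$, simultaneously for all $\delta\in[\varepsilon_n,\delta_0]$,*
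$$\sup_{\lambda\in[l,u]\setminus E}d_H(L(\lambda),L_n(\lambda))\le2\delta,\qquad\sup_{\gamma:\ \lambda(\gamma)\in[l,u]\setminus E}d_H(C(\gamma),C_n(\gamma))\le2\delta, \tag{3}$$
*where $E=E_f(M\varepsilon_n,\delta)$. Moreover:*

(a) *$\operatorname{Leb}E\le K\Phi(\varepsilon_n,\delta)$. In particular, for $0<\eta\le1$, we have $\operatorname{Leb}E\le\eta$ if $\delta=\delta_n(\eta)\le\delta_0$, where*
$$\delta_n(\eta)=\begin{cases}K(\varepsilon_n/\eta)^{1/d},&p<d,\\ \varepsilon_n\exp(K\eta^{-1/d}),&p=d,\\ K\varepsilon_n\eta^{-(p-1)/(p-d)},&p>d.\end{cases} \tag{4}$$

(b) *If $f$ is differentiable and satisfies (1) at every point of $W$, then $E=\varnothing$ for $\delta>6M\varepsilon_n/m$.*

**REMARK 1.** Under Walther's hypotheses, part (b) and the Borel–Cantelli lemma give the almost sure bound $O(\varepsilon_n)$ in place of (2), with no level excluded. This is of smaller order than (2) when $p(d-3)>2d$.

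**REMARK 2.** For $p<d$ the exceptional set can be made independent of $n$ at a logarithmic cost. The union of the sets $E_f(2^{-j},(j^22^{-j})^{1/d})$ over $j\ge j_0$ has measure $O(1/j_0)$. Outside it, both suprema in (3) are $O((\varepsilon_n\log^2n)^{1/d})$ almost surely.

**REMARK 3.** Exceptional sets are measured on the scale of levels. If $\gamma$ is uniform on $(0,1)$, then $\lambda(\gamma)$ has the law of $f(X_1)$. So if this law has a density bounded by $M'$ on $[l,u]$, the excluded contents $\gamma$ have measure at most $M'\operatorname{Leb}E$. Without such a condition we make no claim about their measure.

### 3.2. Minimax rates

An estimator $\hat L$ is a family of closed sets $\hat L(\lambda)$, jointly measurable in $\lambda$ and the sample. The measure of the levels at which it misses the tolerance $\delta$ is
$$\beta(\delta)=\operatorname{Leb}\{\lambda\in[l,u]:d_H(L(\lambda),\hat L(\lambda))>\delta\}.$$
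For $f\in\mathscr F$ and $\lambda\in[l,u]$ we have $C(G(\lambda))=L(\lambda)$, by Lemma 2(a). For an estimator $\hat C$ of the minimum volume sets we therefore define $\beta(\delta)$ with $\hat C(G(\lambda))$ in place of $\hat L(\lambda)$. Put
$$\ell_n(\delta)=\min\big\{\log n,\ 1+|\log(\delta n^{1/(2p+d)})|\big\},\qquad\varepsilon_n(\delta)=\Big(\frac{\ell_n(\delta)}n\Big)^{p/(2p+d)}.$$

**THEOREM 3.** *Let $l<u$ and $R\ge R_0(d,p,l,u,a)$. There are positive constants $c,K,\delta_1,n_0$, depending only on $d,p,l,u,a,R$, such that for all $n\ge n_0$ and $0<\delta\le\delta_1$,*
$$c\,\Phi(\varepsilon_n(\delta),\delta)\le\inf_{\hat L}\sup_{f\in\mathscr F}\mathbb E\,\beta(\delta)\le K\,\Phi(\varepsilon_n(\delta),\delta). \tag{5}$$
*The upper bound is attained by $L_n$ with $\ell=\ell_n(\delta)$. Furthermore, every estimator of the level sets, and every estimator of the minimum volume sets, satisfies*
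$$\sup_{f\in\mathscr F}\mathbb P\big(\beta(\delta)\ge c\,\Phi(\varepsilon_n(\delta),\delta)\big)\ge\tfrac18. \tag{6}$$

**REMARK 4.** If $\delta$ differs from $n^{-1/(2p+d)}$ by at least a fixed power of $n$, then $\varepsilon_n(\delta)\asymp\varepsilon_n$ and (6) matches Theorem 2(a). This applies to (4) for fixed $\eta$. Thus (4) is optimal for both kinds of sets: if $\eta$ is small, $n$ is large and $K$ is replaced by a small constant, every estimator exceeds the resulting tolerance on levels of measure more than $\eta$, with worst-case probability at least $1/8$.

**THEOREM 4.** *Under the assumptions of Theorem 3,*
$$\inf_{\hat L}\sup_{f\in\mathscr F}\mathbb E\int_l^u\min\{d_H(L(\lambda),\hat L(\lambda)),1\}\,d\lambda\ \asymp\ \begin{cases}(\log n/n)^{p/(d(2p+d))},&p<d,\\[2pt] (\log\log n/n)^{1/(3d)}(\log n)^{1-d},&p=d,\\[2pt] n^{-(p-d+1)/(2p+d)},&p>d.\end{cases}$$
*The rates are attained by $L_n$ with $\ell=\log n$, $\ell=\log\log n$ and $\ell=1$, respectively.*

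## 4. Comparison with other approaches and applications

The estimator $L_n$ is a discretized plug-in estimator represented by balls. Under (1), the rate $\varepsilon_n$ for plug-in estimators is known, and Walther's Remark 3 already shows how auxiliary points reduce the first term of (2). Theorem 2(b) serves to show that nothing is lost in the regular case. For a single density with $p\ge d$, one can also combine such results with the theorems of Sard and Bates to get the rate $\varepsilon_n$ at almost every level. That argument gives no control of the constant and does not apply when $p<d$.

The contribution here is Theorem 2(a) together with Theorems 3 and 4. The Hausdorff rates cited in Section 1 assume, directly or through a growth condition on $f$, a modulus of continuity for $\lambda\mapsto L(\lambda)$. Theorem 1 derives such a modulus at most levels from smoothness, and the lower bounds show that it determines the minimax rates.

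As an application, consider highest posterior density regions computed from independent posterior draws. Smoothness of a posterior can often be read off from the model, while (1) requires knowledge of its critical points. Theorem 2 does not require that knowledge. Given $M$, the unstable levels can also be flagged from the data. Indeed, (9) below gives, on the event of Theorem 2 and for large $n$,
$$E_f(M\varepsilon_n,\delta)\subset[l,u]\cap E(\hat f_n,\mathbf R^d;2M\varepsilon_n,\delta)\subset E_f(3M\varepsilon_n,\delta).$$

The results have some limitations. The order $p$ is assumed known, and in Theorem 3 the bandwidth depends on the tolerance. For minimum volume sets and $\delta$ near $n^{-1/(2p+d)}$, our upper and lower bounds can differ by a factor of up to $(\log n)^{p/(2p+d)}$. The number of balls is $O(n^{pd/(2p+d)})$ with high probability, and we do not claim the $O(dn^2)$ cost of Walther's algorithm. Densities that jump across the band are not treated.

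## 5. Proofs

The letters $c$ and $K$ denote positive constants that depend only on $d,p,l,u,a,R$ and may change from line to line, and $n$ is large in terms of these parameters. The function $S$ is nondecreasing, and
$$S(\omega t)\le K\omega S(t)\qquad(\omega\ge1). \tag{7}$$
For $p=d$ this follows from $\log(e/t)\le(1+\log\omega)\log(e/\min(\omega t,1))$. Hence multiplying $\varepsilon$ or $\delta$ by a constant changes $\Phi$ by at most a constant factor, and $\Phi(\varepsilon,\delta)\ge c\varepsilon$ for $\varepsilon,\delta\le1$.

We use the following theorem of Yomdin (1983); see also Chapter 1 of Yomdin and Comte (2004).

*If $P$ is a polynomial of degree at most $k$ on $\mathbf R^d$ and $t\ge0$, then the image under $P$ of $\{y\in B_r(x):|\operatorname{grad}P(y)|\le t\}$ is covered by $N(d,k)$ intervals of length $tr$.*

**LEMMA 1.** *Let $\|g\|_p\le R$ and let $Q$ be a closed cube of side $s$.*

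(a) *If $s\sqrt d\le\delta$, then $\operatorname{Leb}E(g,Q;\varepsilon,\delta)\le2\varepsilon$.*

(b) *If $x$ is an $(\varepsilon,\delta)$-summit of $g$ at level $\lambda$, there is $y\in B_\delta(x)$ such that $|g(y)-\lambda|\le\varepsilon$ and, if $g$ is differentiable at $y$, $|\operatorname{grad}g(y)|\le6\varepsilon/\delta$.*

(c) *If $p>1$, $s\le3$ and $t,\varepsilon\ge0$, then*
$$\operatorname{Leb}\big(g(\{y\in Q:|\operatorname{grad}g(y)|\le t\})\oplus[-\varepsilon,\varepsilon]\big)\le K(s^p+ts+\varepsilon).$$

(d) *If $p>1$ and $\delta\le s\le1$, then $\operatorname{Leb}E(g,Q;\varepsilon,\delta)\le K(s^p+\varepsilon s/\delta)$.*

**PROOF.** In (a), a summit $x\in Q$ has $Q\subset B_\delta(x)$, so its level is within $\varepsilon$ of $\max_Qg$.

For (b), let $y$ maximize $g(y)-3\varepsilon|y-x|^2/\delta^2$ over $B_\delta(x)$. On the boundary this function is at most $\lambda-2\varepsilon<g(x)$, so $y$ is an interior point. This gives the bound on the gradient. Also $\lambda-\varepsilon\le g(x)\le g(y)\le\lambda+\varepsilon$.

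For (c), the Taylor polynomial $P$ of degree $k$ at the center of $Q$ satisfies $|g-P|\le Ks^p$ and $|\operatorname{grad}(g-P)|\le Ks^{p-1}$ on $Q$. Apply Yomdin's theorem with $t+Ks^{p-1}$ in place of $t$, and enlarge each interval by $Ks^p+\varepsilon$ on both sides.

Part (d) follows from (b) and (c), applied to the concentric cube of side $3s$. □

**PROPOSITION 1.** *Let $\|g\|_d\le1$, $0<t\le1$ and $Z=\{x\in[0,1]^d:|\operatorname{grad}g(x)|\le t\}$. Then, with $K=K(d)$,*
$$\operatorname{Leb}(g(Z)\oplus[-t,t])\le K(\log(e/t))^{-d}.$$

**PROOF.** The proof uses three familiar devices: a density increment as in Roth (1953), a scale function of the kind used by Fefferman and Phong (1978), and the Euclidean case of the segment inequality of Cheeger and Colding (1996). All constants depend only on $d$.

Let $V=g(Z)\oplus[-t,t]$, and assume $v=\operatorname{Leb}V>0$. Choose a Borel map $x:V\to Z$ with finitely many values and $|g(x(\lambda))-\lambda|\le2t$. Assign faces so that the dyadic cubes of each generation partition $[0,1]^d$. For such a cube $Q$ of side $s$ put
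$$\rho(Q)=s^{-d}\operatorname{Leb}\{\lambda\in V:x(\lambda)\in Q\}.$$
By Lemma 1(c), $\rho(Q)\le K_1$ whenever $s^d\ge t$.

*Claim. There is $K_2$ with the following property. Let $Q$ have side $s$ and $\rho=\rho(Q)>0$. Put $T=\lceil K_2\rho^{-1/d}\rceil$ and $\zeta=2^{-T}s$. If $\zeta^d\ge t$, then some dyadic cube $Q'\subset Q$ of side $\zeta$ has $\rho(Q')>2\rho$.*

To deduce the proposition, start from the unit cube, for which $\rho=v$, and apply the claim as long as possible. After $j$ steps we have $2^jv\le\rho\le K_1$, so the process stops. The successive values of $T$, including the one at which it stops, sum to at most $K\sum_j(2^jv)^{-1/d}\le Kv^{-1/d}$. Stopping means that this sum exceeds $d^{-1}\log_2(1/t)$. Together with $v\le K_1$, this gives the assertion.

Suppose that the conclusion of the claim fails for $Q$. Since $\rho\le K_1$, we can make $T$ as large as needed by the choice of $K_2$. Draw $U$ uniformly from $\{\lambda\in V:x(\lambda)\in Q\}$, and then draw $Y$ uniformly from the dyadic cube of side $\zeta$ containing $x(U)$. The density of $U$ is at most $(\rho s^d)^{-1}$, and the density of $Y$ is at most $2s^{-d}$.

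Define
$$\tau(y)=\max_{1\le i\le d-1}|D^ig(y)|^{1/(d-i)}.$$
Since $D^{d-1}g$ is 1-Lipschitz, integration along segments and downward induction on $i$ give $|D^ig(y')|\le(\tau(y)+|y'-y|)^{d-i}$. Thus $\tau$ is 1-Lipschitz. Also $|\operatorname{grad}g|\le\tau^{d-1}$.

*Step 1: $\mathbb P(\tau(Y)\le H^2\zeta)\ge1/2$ for a sufficiently large power of two $H=H(d)$.* Partition $Q$ into dyadic cubes of side $r_0=H\zeta$. Suppose one of them, $Q'$, contains a point $y_0$ with $\tau(y_0)>Hr_0$. Let $P$ be the Taylor polynomial of degree $d-2$ of $\operatorname{grad}g$ at $y_0$, and let $N=\sup_{Q'}|P|$. Then $|\operatorname{grad}g-P|\le Kr_0^{d-1}$ on $Q'$.

For some $i$ we have $|D^{i-1}P(y_0)|>Hr_0^{d-i}$. Equivalence of norms on polynomials shows that $N\ge cHr_0^{d-1}$ and that $P$ is $KN/r_0$-Lipschitz on $Q'$. If $Y\in Q'$, then $x(U)\in Z\cap Q'$, and since $t\le\zeta^d\le r_0^{d-1}$,
$$|P(Y)|\le t+Kr_0^{d-1}+KN\zeta/r_0\le KN/H.$$
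The fraction of $Q'$ on which $|P|\le KN/H$ tends to zero as $H\to\infty$, uniformly in $P$. This follows by compactness, because a nonzero polynomial vanishes only on a null set. Fix $H$ so that the fraction is at most $1/4$. By the bound on its density, $Y$ lies in the union of all such cubes $Q'$ with probability at most $1/2$. This proves Step 1.

Call $Y$ *flat* if $\tau(Y)\le H^2\zeta$. In that case $\tau\le(H^2+\sqrt d)\zeta$ on the segment from $Y$ to $x(U)$. Hence, for a constant $K_3\ge2H^2$,
$$|g(Y)-U|\le2t+K\zeta^d\le(K_3\zeta)^d. \tag{8}$$

*Step 2: choice of a scale.* For $q$ an integer power of two let $w_q=(\tau/q)\mathbf 1\{\tau\le q\}$. Then $\sum_qw_q\le2$. For large $T$ there are at least $T/2$ such numbers $q$ in $[K_3\zeta,s/T]$. Fix one with $\int_Qw_q\le4s^d/T$. Let $\kappa\le1$ be a small constant, let $r$ be the power of two with $\kappa Tq/2<r\le\kappa Tq$, and partition $Q$ into dyadic cubes of side $r$.

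*Step 3: two independent draws.* Let $(U',Y')$ be an independent copy of $(U,Y)$. Let $A$ be the event that $Y$ and $Y'$ lie in the same cube of side $r$. By Step 1 and the Cauchy–Schwarz inequality,
$$\mathbb P(A,\ Y\text{ and }Y'\text{ flat})\ge\tfrac14(r/s)^d.$$

Let $I$ be the integral of $w_q$ along the segment $[Y,Y']$ with respect to length. For a cube $Q'$ of side $r$ and $\theta\in[0,1]$,
$$\int_{Q'}\int_{Q'}w_q((1-\theta)y+\theta y')\,dy\,dy'\le2^dr^d\int_{Q'}w_q,$$
as one sees by substituting for the variable whose coefficient is at least $1/2$. Therefore
$$\mathbb E(I\mathbf 1_A)\le Ks^{-2d}r^{d+1}\int_Qw_q\le K\kappa q(r/s)^d.$$
Fix $\kappa$ so small that Markov's inequality gives $\mathbb P(A,\ I\ge q/4)\le\frac18(r/s)^d$. Then, with probability at least $\frac18(r/s)^d$, both points are flat and $I<q/4$.

On this event $\tau(Y)\le q/2$. If $\tau$ reached $q$ on $[Y,Y']$, it would lie in $[q/2,q]$ on a piece of length $q/2$, forcing $I\ge q/4$. So $\tau<q$ on the segment, and $|g(Y)-g(Y')|\le q^{d-1}I\le q^d$. By (8), $|U-U'|\le3q^d$. The bound on the density of $U$ now yields
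$$\tfrac18(r/s)^d\le\mathbb P(|U-U'|\le3q^d)\le\frac{6q^d}{\rho s^d}.$$
Thus $\rho\le48(2/(\kappa T))^d\le48(2/(\kappa K_2))^d\rho$. Since $H$, $K_3$ and $\kappa$ do not depend on $K_2$, this is a contradiction for large $K_2$. □

**PROOF OF THEOREM 1.** Cover $[-R,R]^d$ by $K\delta^{-d}$ cubes of diameter $\delta$. Lemma 1(a) gives the bound $K\varepsilon\delta^{-d}$.

It remains to prove the bound $KS(\varepsilon/\delta)$. All levels in question lie in $[-R-1,R+1]$, so we may assume $p\ge d$ and $6\varepsilon\le\delta$. If $p=d$, use Lemma 1(b) and apply Proposition 1 to $g/R$, with $t=6\varepsilon/\delta$, on unit cubes covering $[-R-1,R+1]^d$.

Let $p>d$. If $\delta^p\ge\varepsilon$, then $\varepsilon\delta^{-d}\le S(\varepsilon/\delta)$ and we are done. Otherwise $s=(\varepsilon/\delta)^{1/(p-1)}$ lies in $[\delta,1]$. Lemma 1(d), summed over $Ks^{-d}$ cubes of side $s$, gives the bound $Ks^{p-d}=KS(\varepsilon/\delta)$. □

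From now on $f\in\mathscr F$, and $g$ is as in Assumption H. A superscript $\circ$ denotes truncation of a function to the range $[l-a/2,u+a/2]$. For a cell $Q$ let $\xi_Q=\sup_Q|\tilde f_n-f|$ if $Q$ meets $W$, and $\xi_Q=0$ otherwise.

**LEMMA 2.** (a) *The function $f^\circ$ is $R$-Lipschitz, and $G(\lambda')-G(\lambda'')\ge c(\lambda''-\lambda')$ for $l-a/2\le\lambda'<\lambda''\le u+a/2$.*

(b) *For any $N\ge1$ cells, $\mathbb E\max\xi_Q\le K\sigma^p(1+\ell^{-1}\log N)^{1/2}$.*

(c) *On an event $\Omega_n$ of probability at least $1-n^{-2}$, we have $\sup_\lambda|F_n(L(\lambda))-G(\lambda)|\le2(\log n/n)^{1/2}$ and, for every cell $Q$,*
$$\sup_Q|\hat f_n^\circ-f^\circ|\le\xi_Q\le K\sigma^p(\ell^{-1}\log n)^{1/2}. \tag{9}$$

**PROOF.** The complement of $W$ is the union of two disjoint open sets, on which $f\ge u+a$ and $f<l-a$, respectively. So the truncation of $f$ to $[l-a,u+a]$ is locally constant off $W$, and near $W$ it is a truncation of $g$. It is therefore $R$-Lipschitz, and so is $f^\circ$.

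It follows that $L(\lambda'')$ contains a ball of radius $a/(2R)$ and that $L(\lambda')\supset L(\lambda'')\oplus R^{-1}(\lambda''-\lambda')B$. As in Lemma 2(c) of Walther (1997), the Brunn–Minkowski inequality gives $\operatorname{Leb}(L(\lambda')\setminus L(\lambda''))\ge c(\lambda''-\lambda')$. Since $f\ge l/2$ on this set, (a) follows.

At most $K\sigma^{-d}\le n$ cells meet $W$, and $f=g$ on each of them. Projection onto polynomials is bounded in supremum norm and reproduces Taylor polynomials, so the bias of $\tilde f_n$ on such a cell is at most $K\sigma^p$. The variables $\phi_{Q,\nu}(X_i)$ are bounded by $K\sigma^{-d/2}$ and have variance at most $R$. Since $n\sigma^d=\ell\sigma^{-2p}$, Bernstein's inequality gives
$$\mathbb P\big(\xi_Q>K\sigma^p(1+\sqrt{y/\ell}+\sigma^py/\ell)\big)\le Ke^{-y}\qquad(y>0).$$
As $\sigma^p\log n\le1$, a union bound and integration give (b). Taking $y=5\log n$ gives the second inequality in (9), with failure probability $o(n^{-2})$. The Dvoretzky–Kiefer–Wolfowitz inequality for the variables $f(X_i)$ gives the bound on $F_n(L(\lambda))$, also with failure probability $o(n^{-2})$.

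Put $b=1/\log n$. With probability $1-o(n^{-2})$, all cells satisfy $|F_n(Q)-F(Q)|\le b\sigma^d/2$. For the at most $n$ cells with $F(Q)\ge1/n$, Bernstein's inequality bounds each failure probability by $2\exp(-cb^2n\sigma^d)$. Any other cell contains $j=\lceil bn\sigma^d/2\rceil$ or more observations with probability at most $nF(Q)/j!$, and these probabilities sum to at most $n/j!$. Both bounds suffice because $n\sigma^d\ge n^{2p/(2p+d)}$.

Let $\Omega_n$ be the intersection of these events. On a cell that meets $W$ we have $|\tilde f_n-\bar f_n|\le\xi_Q+K\sigma+b/2\le b$, so $\hat f_n=\tilde f_n$. On any other cell, either $f\ge u+a$ throughout and $\hat f_n\ge u+a-3b/2$, or $f<l-a$ throughout and $\hat f_n\le l-a+3b/2$. In both cases $\hat f_n^\circ=f^\circ$. This proves the first inequality in (9). □

**LEMMA 3.** *Let $\sigma^p\le\delta\le\delta_0$, $\lambda\in[l,u]$ and $|\lambda'-\lambda|\le a/4$. Put*
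$$e(x)=|\lambda'-\lambda|+R\sigma^p+\sup_{B_{2\delta}(x)}|\hat f_n^\circ-f^\circ|.$$
*On $\Omega_n$, if $d_H(L(\lambda),L_n(\lambda'))>2\delta$, then some $x\in W$ is an $(e(x),\delta)$-summit at level $\lambda$ of both $f$ and $g$.*

**PROOF.** Every point of $\mathbf R^d$ is within $\sigma^p/4$ of $\Lambda$. Every $y\in L_n(\lambda')$ is within $\sigma^p$ of $\Lambda^+(\lambda')$. To see this, let $y$ lie in the ball with center $z\in\Lambda^+(\lambda')$, and suppose $|y-z|>\sigma^p$. Move $y$ by $\sigma^p/2$ toward $z$ and take the nearest lattice point. That point is interior to the ball, so it belongs to $\Lambda^+(\lambda')$.

Suppose first that some $x\in L(\lambda)$ has $d(x,L_n(\lambda'))>2\delta$. Then $\hat f_n^\circ<\lambda'$ at all lattice points of $B_{2\delta}(x)$. By Lemma 2(a), $f^\circ\le\lambda+e(x)$ on $B_\delta(x)$, while $f^\circ(x)\ge\lambda$.

Otherwise some $y\in L_n(\lambda')$ has $d(y,L(\lambda))>2\delta$. Choose $x\in\Lambda^+(\lambda')$ within $\delta$ of $y$. Then $f^\circ(x)\ge\lambda-e(x)$ and $f^\circ<\lambda$ on $B_\delta(x)$.

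In both cases $x$ is an $(e(x),\delta)$-summit of $f^\circ$. By (9), $e(x)<a/2$. Hence $f(x)=f^\circ(x)$, $x\in W$, and $g=f\le f^\circ$ on $B_\delta(x)$. □

**PROOF OF THEOREM 2.** Here $\sigma^p=\varepsilon_n$. Work on $\Omega_n$, where $\Delta:=\sup|\hat f_n^\circ-f^\circ|\le K\varepsilon_n$.

Let $\lambda=\lambda(\gamma)\in[l,u]$. Since $G$ is left continuous, $G(\lambda)\ge\gamma>G(\lambda+\varepsilon_n)$. Lemma 2 and $(\log n/n)^{1/2}=o(\varepsilon_n)$ give
$$F_n\{\hat f_n\ge\lambda-\varepsilon_n-\Delta\}\ge F_n(L(\lambda-\varepsilon_n))\ge G(\lambda)\ge\gamma,$$
$$F_n\{\hat f_n\ge\lambda+2\varepsilon_n+\Delta\}\le F_n(L(\lambda+2\varepsilon_n))\le G(\lambda+\varepsilon_n)<\gamma.$$
Thus $|\lambda_n(\gamma)-\lambda(\gamma)|\le2\varepsilon_n+\Delta$. Apply Lemma 3 with $\lambda'=\lambda$ for level sets and with $\lambda'=\lambda_n(\gamma)$ for minimum volume sets. In both cases $e(x)\le M\varepsilon_n$ for a constant $M$, which proves (3).

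If $M\varepsilon_n<a$, every $(M\varepsilon_n,\delta)$-summit of $f$ at a level in $[l,u]$ lies in $W\subset[-R,R]^d$ and is a summit of $g$. So Theorem 1 and (7) give the first assertion of (a). Solving $K\Phi(\varepsilon_n,\delta)\le\eta$ and enlarging $K$ gives (4). For (b), the point $y$ of Lemma 1(b) also lies in $W$, so the existence of a summit implies $m\le6M\varepsilon_n/\delta$. □

To obtain the exact logarithmic factors we replace the global error of the pilot by local errors.

**LEMMA 4.** *For $\ell\in[1,\log n]$ and $0<\delta\le\delta_0$, the estimator $L_n$ satisfies*
$$\mathbb E\,\beta(2\delta)\le K\omega\,\Phi(\sigma^p,\delta),\qquad\omega=(1+\ell^{-1}|\log(\delta/\sigma)|)^{1/2}.$$

**PROOF.** We may assume $\delta\ge\sigma^p$, since otherwise $\Phi=1$. The complement of $\Omega_n$ contributes at most $Kn^{-2}\le K\Phi(\sigma^p,\delta)$.

Let $s\in[\delta/\sqrt d,1]$ satisfy $\log(1+s/\sigma)\le K(1+|\log(\delta/\sigma)|)$. Cover $[-R,R]^d$ by $Ks^{-d}$ closed cubes $Q'$ of side $s$. Let $e_{Q'}$ be $R\sigma^p$ plus the maximum of $\xi_Q$ over the cells meeting $Q'\oplus2\delta B$. There are at most $K(1+s/\sigma)^d$ such cells, so Lemma 2(b) gives $\mathbb E\,e_{Q'}\le K\omega\sigma^p$. On $\Omega_n$, Lemma 3 gives
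$$\beta(2\delta)\le\sum_{Q'}\operatorname{Leb}E(g,Q';e_{Q'},\delta).$$

With $s=\delta/\sqrt d$, Lemma 1(a) bounds the expectation of this sum by $K\omega\sigma^p\delta^{-d}$. Together with $\beta\le u-l$, this settles the case $p<d$. It also settles the case $p>d$, $\delta\ge\sigma$.

If $p>d$ and $\delta<\sigma$, take $s=\sigma(\sigma/\delta)^{1/(p-1)}\in[\sigma,1]$. Lemma 1(d) gives the further bound $K\omega s^{p-d}=K\omega S(\sigma^p/\delta)$.

Finally let $p=d$. By (9), Lemma 3 and Theorem 1, we have $\beta(2\delta)\le KS(\varepsilon'/\delta)$ on $\Omega_n$, where $\varepsilon'=K\sigma^p(\ell^{-1}\log n)^{1/2}$. If $\delta<\sigma^{3/2}$, then $\varepsilon'\le K\omega\sigma^p$ and (7) applies. If $\delta\ge\sigma^{3/2}$, then $\varepsilon'/\delta\le\sigma^{1/4}$ and $\sigma^p/\delta\ge n^{-1/2}$. In that case $S(\varepsilon'/\delta)\le K(\log n)^{-d}\le KS(\sigma^p/\delta)$. □

The lower bounds use densities with many plateaus at equally spaced heights. They are finite versions of the counterexamples to Sard's theorem of Whitney (1935) and Grinberg (1985). For $J\ge1$ put
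$$A_J=\Big(\sum_{j=1}^J2^{j(1-d/p)}\Big)^{-p}.$$
This is of order $1$, $J^{-d}$ or $2^{-J(p-d)}$ according as $p<d$, $p=d$ or $p>d$. Also $A_J\le\min\{2^{d-p},2^{-J(p-d)}\}$ and $A_{J+1}\ge3^{-p}A_J$.

**LEMMA 5.** *Let $l<u$ and $v=(l+u)/2$. There are $R_0$ and $c_1,c_2\in(0,1]$, depending only on $d,p,l,u,a$, with the following property. For $J\ge1$, the numbers $s_J=c_12^{-J}$ and $w_J=c_2A_J2^{-dJ}$ satisfy*
$$w_J\le s_J^p,\qquad 2^{dJ}w_J\le(u-l)/2,\qquad S(s_J^{p-1})\le KA_J. \tag{10}$$
*Further, there is a smooth density $f_J$ supported in $[-R_0,R_0]^d$, with $\|f_J\|_p\le R_0-1$ and $\max f_J\ge u+a$, and there are disjoint closed cubes $Q_i$ of side $s_J$, $0\le i<2^{dJ}$, such that $f_J=v+iw_J$ on $Q_i$.*

**PROOF.** Carry out $J$ steps of a Cantor construction in $[0,1]$. At step $j$, remove from each of the $2^{j-1}$ intervals a central gap of length $\theta_j=(A_J2^{-dj})^{1/p}$. The total length removed is $1/2$, so the final intervals have length $2^{-J-1}$. Index them from left to right by binary words $(b_1,\dots,b_J)$, and set $\varphi=A_J\sum_jb_j2^{-dj}$ on each.

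Across a gap of step $j$, $\varphi$ rises by at most $A_J2^{-dj}=\theta_j^p$. Fill each gap with a rescaled copy of a fixed smooth step function that is constant near its endpoints, and extend $\varphi$ by constants outside $[0,1]$. The derivatives of the steps have disjoint supports, so $\|\varphi\|_p$ is bounded uniformly in $J$.

On the $2^{dJ}$ products of final intervals, the function $\Theta(x)=\sum_{\nu=1}^d2^{\nu-1}\varphi(x_\nu)$ is constant. By uniqueness of binary expansions it takes each value $iA_J2^{-dJ}$, $0\le i<2^{dJ}$, on exactly one of them. Multiply $\Theta$ by a fixed smooth cutoff equal to one on $[0,1]^d$. Then subtract a multiple of a fixed bump supported outside $[0,1]^d$ so that the integral is zero.

Fix a smooth compactly supported density that equals $v$ on some cube and has maximum at least $u+a$. Shrink the modified $\Theta$ by a fixed factor $2c_1$, translate it into that cube, multiply it by $c_2$, and add it to the density. For small $c_2$ the result is a density $f_J$ with the stated properties, and the first two inequalities of (10) hold. The third follows from the order of $A_J$ in the three cases. □

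**PROOF OF THEOREM 3.** For the upper bound take $\ell=\ell_n(\delta)$, so that $\sigma^p=\varepsilon_n(\delta)$. If $\delta<\sigma^p$, the bound is trivial. Otherwise $n^{-1/2}\le\delta\le1$, which implies $|\log(\delta/\sigma)|\le2\ell$. Lemma 4 at $\delta/2$ then applies with $\omega\le K$.

The lower bound in (5) follows from (6). Since $\varepsilon_n(300\delta)\asymp\varepsilon_n(\delta)$, it suffices to prove (6) for $\delta\le s_1$ with $\beta(\delta/300)$ in place of $\beta(\delta)$. Write
$$\ell=\ell_n(\delta),\qquad h=(\ell/n)^{1/(2p+d)},\qquad\varepsilon=h^p,\qquad t=\varepsilon/\delta.$$
We may assume $t\le w_1/s_1$. If not, increase $\delta$ until equality holds, which for large $n$ happens before $\delta=s_1$. At that point $\Phi\ge c$. The assertion for the original $\delta$ then follows, because $\beta$ is nonincreasing and $\Phi\le1$.

*Step 1: the scale.* Let $J$ be the largest integer with $s_J\ge\delta$ and $w_J\ge ts_J$, and write $s=s_J$, $w=w_J$. By (10),
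$$s^p\ge w\ge ts\ge\varepsilon. \tag{11}$$
Hence $s\ge h$ and $(s/h)^{p-1}\ge h/\delta$. With $s\ge\delta$ this gives $|\log(\delta/h)|\le p\log(s/h)$. The definition of $\ell$ gives $\ell\le1+|\log(\delta/h)|+\ell/4$. So the integer $N=\lfloor5s/h\rfloor\ge5$ satisfies
$$\ell\le K\log N. \tag{12}$$

By maximality of $J$, either $s<2\delta$ or $w_{J+1}<ts/2$. In the first case $ts^{1-d}\ge c\varepsilon\delta^{-d}$. In the second, (10) and (11) give $ts^{1-d}\ge cA_J\ge cS(t)$. In both cases
$$ts^{1-d}\ge c\,\Phi(\varepsilon,\delta). \tag{13}$$

*Step 2: the densities.* Let $z_i$ be the center of $Q_i$, and let $Q_i'=z_i+[-s/4,s/4]^d$. Fix a smooth even function $\chi$ supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Let $e_1,e_2$ be the first two coordinate vectors. For a small constant $\kappa\le1/2$, tilt the plateaus by setting
$$f_*(x)=f_J(x)+\kappa t\sum_i\langle x-z_i,e_1\rangle\,\chi((x-z_i)/s).$$

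Put $b=\max(\delta,h)$. For each $i$ and each integer $j$ with $|j|b\le s/8$, *row* $(i,j)$ consists of the $2N$ sites
$$z_i+jb\,e_1\pm(s/10+\nu h/50)\,e_2,\qquad0\le\nu<N.$$
We call a site right or left according to the sign. At all sites of the row, $f_*$ has the value $v_{ij}=v+iw+\kappa tjb$.

Fix a smooth function $\psi$ with integral zero, supported in $\{|x|<1/100\}$ and equal to one on $B_{1/200}(0)$. The *spike* at site $y$ is $\Delta_y(x)=\kappa\varepsilon\psi((x-y)/h)$. Spikes at distinct sites have disjoint supports, contained in the cubes $Q_i'$.

Let $\theta$ select one site in each row, and let $f_\theta$ be $f_*$ plus the selected spikes. The tilts and spikes have integral zero. By (11) and the disjointness of supports within each of the two families, $\|f_\theta-f_J\|_p\le K\kappa$. For small $\kappa$, therefore, $f_\theta\ge v/2$ on each $Q_i$ and $f_\theta\in\mathscr F$. As a prior, select the sites independently and uniformly.

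On $Q_i'$ the function $f_*$ depends only on the first coordinate. Moving a spike within its row thus leaves the volume of every level set unchanged, and $G$ is the same for all $\theta$. [Ohn (2026) also uses hypotheses that exchange density values, in order to keep a threshold fixed.] On this family $\hat C(G(\lambda))$ is consequently an estimator of $L(\lambda)$, and it suffices to treat level sets.

*Step 3: the levels.* To row $(i,j)$ attach the interval
$$I_{ij}=v_{ij}+\kappa t\,[\delta/2,\ \delta+h/200].$$
Its length lies in $[\kappa tb/200,\kappa tb)$, and it is contained in $v+iw+[-w/16,5w/8]$. So these intervals are disjoint, and by (10) they lie in $[l,u]$. Each cube has at least $s/(8b)$ rows. By (13), the total length $\mu$ of the intervals satisfies
$$\mu\ge c\,ts^{1-d}\ge c\,\Phi(\varepsilon,\delta).$$

Fix $\lambda\in I_{ij}$. Choose $r\in[0,h/200]$ with $\kappa\varepsilon/2\le\lambda-v_{ij}-\kappa tr\le\kappa\varepsilon$. Let $D$ be the set of points $y+re_1$, where $y$ is a right site of row $(i,j)$. If the selected site $y$ of this row is a right site, then $f_\theta(y+re_1)\ge\lambda$, so $L(\lambda)$ meets $D$.

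Suppose instead that the selected site is a left site, and let $x\in D$. The ball $B_{\delta/100}(x)$ lies in $Q_i'$. Its second coordinate separates it from the spike of this row. Its first coordinate separates it from the spikes of the other rows of $Q_i$, since $h/200+\delta/100+h/100<b$. On this ball, therefore,
$$f_\theta=f_*\le\lambda-\kappa\varepsilon/2+\kappa\varepsilon/100<\lambda.$$
So $L(\lambda)$ is at distance at least $\delta/100$ from $D$.

Consider the test that decides "right" exactly when $\hat L(\lambda)$ comes within $\delta/300$ of $D$. It is correct whenever $d_H(L(\lambda),\hat L(\lambda))\le\delta/300$.

*Step 4: testing.* We use the standard second moment bound for mixtures; see Ingster and Suslina (2003). Condition on the sites in all other rows. Let $f_0$ be the density with no spike in this row, and let $\mathbb P_0$ be the corresponding law of the sample. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the sample averaged over the right and the left sites.

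We have $\int\Delta_y\Delta_{y'}/f_0=0$ for $y\ne y'$, and $\int\Delta_y^2/f_0\le K\kappa^2h^{2p+d}=K\kappa^2\ell/n$. By (12), for small $\kappa$,
$$\chi^2(\mathbb P_\pm,\mathbb P_0)=\frac1{N^2}\sum_{y,y'}\Big(1+\int\frac{\Delta_y\Delta_{y'}}{f_0}\Big)^n-1\le\frac{e^{K\kappa^2\ell}-1}N\le\frac{\sqrt N-1}N\le\frac14.$$
Each mixture is thus within $1/4$ of $\mathbb P_0$ in total variation. Every test between the two mixtures therefore has average error probability at least $1/4$.

By Step 3, the Hausdorff error at each $\lambda\in\bigcup I_{ij}$ exceeds $\delta/300$ with probability at least $1/4$ under the joint law of $\theta$ and the sample. The measure of the levels in $\bigcup I_{ij}$ where this happens is at most $\mu$, and by Fubini's theorem its mean is at least $\mu/4$. It is therefore at least $\mu/8$ with probability at least $1/8$. The same then holds for some fixed $\theta$, which proves (6). □

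**PROOF OF THEOREM 4.** The loss equals $\int_0^1\beta(\delta)\,d\delta$. Since $\beta$ is nonincreasing, it is at least $\delta\beta(\delta)$ for every $\delta\le1$, and at most $K\int_0^{\delta_0}\beta(2\delta)\,d\delta$. We use Lemma 4 for the upper bounds and (5), at one tolerance $\delta_*$, for the lower bounds.

*Case $p<d$.* Take $\ell=\log n$ and $\delta_*=\varepsilon_n^{1/d}$. Then $\omega\le K$ for $\delta\ge\delta_*$, so the risk is at most
$$K\delta_*+K\int_{\delta_*}^\infty\varepsilon_n\delta^{-d}\,d\delta\le K\delta_*.$$
Conversely, $\ell_n(\delta_*)\asymp\log n$ because $p<d$, and so $\Phi(\varepsilon_n(\delta_*),\delta_*)\asymp1$.

*Case $p=d$.* Take $\ell=\log\log n$ and $\delta_*=\sigma\log n$. The range $\delta<\sigma^{3/2}$ contributes at most $K\sigma^{3/2}$. For larger $\delta=x\delta_*$,
$$\omega\,\Phi(\sigma^d,\delta)\le K(\log n)^{-d}(1+|\log x|)^{1/2}\min(1,x^{-d}).$$
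The risk is thus at most $K\delta_*(\log n)^{-d}$, which is the stated rate. Conversely, $\ell_n(\delta_*)\asymp\log\log n$, so $\Phi(\varepsilon_n(\delta_*),\delta_*)\asymp(\log n)^{-d}$.

*Case $p>d$.* Take $\ell=1$ and $\delta_*=\sigma=n^{-1/(2p+d)}$. For $\delta=x\sigma$,
$$\omega\,\Phi(\sigma^p,\delta)\le\sigma^{p-d}(1+|\log x|)^{1/2}\min\big(x^{-(p-d)/(p-1)},x^{-d}\big).$$
This is integrable over $x>0$ because $d\ge2$, so the risk is at most $K\sigma^{p-d+1}$. Conversely, $\ell_n(\delta_*)=1$ and $\Phi(\varepsilon_n(\delta_*),\delta_*)=\sigma^{p-d}$. □
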